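# A short proof that optimal edge taxes exist for selfish users with elastic demands

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of a theorem of Karakostas and Kolliopoulos on heterogeneous selfish users with elastic demands in a multicommodity network: there are edge taxes under which every equilibrium minimizes the total latency for the demands it routes. The hypotheses are theirs. Latencies are nonnegative, continuous and strictly increasing, the total latency of each edge is convex and continuously differentiable, and the demand map is continuous, bounded and positive, with a monotone negative. The proof asks of the taxes only that they rank paths as the marginal costs do, with a fixed margin. It applies Kakutani's theorem once, and uses neither linear programming nor the theorem for fixed demands.

## 1 Introduction

We consider a congested network in which every user sends an infinitesimal amount of flow from an origin to a destination along a cheapest path. The resulting steady state, a *Wardrop equilibrium* [11], need not minimize the *social cost*, which is the total latency of the users. The traditional remedy is to put *taxes* on the edges. If all users trade time for money at the same rate, it suffices to charge them for the delay they cause to others [3]. *Heterogeneous* users have different rates, and a single tax vector must then serve all of them.

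For fixed demands, Cole, Dodis and Roughgarden [4] used Brouwer's theorem to obtain optimal taxes for heterogeneous users with one origin-destination pair. The multicommodity case was settled by linear programming duality in [12, 9, 5]; see [7] for a general treatment of that method. Karakostas and Kolliopoulos [10] extended the result to *elastic* demands, which vary with the costs that the users experience. Here the goal is an equilibrium of minimum latency among the flows that route the same demands. The target flow is not known in advance, since the taxes change the demands.

The proof in [10] is the only one we know of for this theorem. It combines an equilibrium flow, a separate optimal flow, their multipliers and the taxes in one complementarity problem, and applies Brouwer's theorem after truncating the variables. Most of the work goes into showing that the truncation is harmless. This takes a further primal-dual pair of linear programs, a bound on basic solutions and a saddle-point argument.

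In Section 3 we prove the same theorem without these steps. A flow has minimum latency if it uses only paths of least marginal cost. We therefore impose one rule on the taxes: *a path of larger marginal cost must pay at least $L$ more*, where the constant $L$ outweighs any saving in latency. An equilibrium at which this rule holds is optimal, so no second flow is needed for comparison. The rule depends only on how the paths are ranked. There are finitely many rankings, so bounded taxes suffice and there is no truncation to undo. Kakutani's theorem then gives an equilibrium at which the rule holds.

Several ingredients come from earlier work. The marginal cost criterion is classical [3]. The uniqueness of the equilibrium is due to Aashtiani and Magnanti [1] and plays the same part here as in [10]. We include proofs of both. Letting prices and allocations respond to each other in one set-valued map follows Arrow and Debreu [2]. The work closest to ours in technique is that of Griesbach, Harks, Klimm, Markl and Warode [6] on externality budgets under fixed demands. Their Theorem 3.2 combines Kakutani's theorem with linear programming duality, and their Theorem 3.3 scales a price vector until it outweighs travel times, as we do in Lemma 2. The step we have not seen elsewhere is the use of the ranking rule to define the set-valued map.

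## 2 Preliminaries

**The model:** We are given a finite directed network $G=(V,E)$ and $k$ user classes. Class $i$ has a *tax-sensitivity* $a(i)>0$ and a nonempty set $\mathcal P_i$ of simple paths from its origin to its destination, which are distinct nodes. Let $\mathcal P$ be the disjoint union of the $\mathcal P_i$. A *flow* is a vector $f\in\mathbb R_+^{\mathcal P}$. It puts $f_e=\sum_{P\ni e}f_P$ on edge $e$ and routes the demands $d_i(f)=\sum_{P\in\mathcal P_i}f_P$.

Edge $e$ has a latency function $l_e:\mathbb R_+\to\mathbb R_+$ and a tax $b_e\ge0$. Write $l_P(f)=\sum_{e\in P}l_e(f_e)$ and $b_P=\sum_{e\in P}b_e$. The cost of a path $P\in\mathcal P_i$ and the social cost are
$$T_P(f,b)=l_P(f)+a(i)\,b_P,\qquad C(f)=\sum_{e\in E}f_el_e(f_e).$$
We call $f$ a *minimum-latency flow* if $C(f)\le C(g)$ for every flow $g$ with $d(g)=d(f)$.

The demands are specified by a map $D:\mathbb R_+^k\to\mathbb R^k$. An *equilibrium* for the taxes $b$ is a flow $f$ together with a vector $u\in\mathbb R_+^k$ such that, for all $i$ and all $P\in\mathcal P_i$,
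$$d_i(f)=D_i(u),\qquad T_P(f,b)\ge u_i,\qquad f_P>0\ \Rightarrow\ T_P(f,b)=u_i. \tag{1}$$

**Definition 1** *The map $D$ is* positive *if $D(u)>0$ whenever $u>0$, both inequalities being strict in every coordinate. The map $-D$ is* monotone *if $(u-v)^T(D(u)-D(v))\le0$ for all $u,v\in\mathbb R^k_+$.*

The one result that we quote without proof is Kakutani's fixed-point theorem.

**Proposition 1** [8] *Let $X\subseteq\mathbb R^n$ be nonempty, compact and convex. Let $\Phi$ assign to each $x\in X$ a nonempty convex set $\Phi(x)\subseteq X$, and suppose that the graph $\{(x,y):x\in X,\ y\in\Phi(x)\}$ is closed. Then $x\in\Phi(x)$ for some $x\in X$.*

## 3 Optimal taxes for elastic demands

The following is Theorem 1 of [10]. We spell out that an equilibrium exists and that all equilibria route the same demands.

**Theorem 1** [10] *Suppose that*

*(i) every $l_e$ is continuous and strictly increasing, $l_e(0)\ge0$, and $xl_e(x)$ is convex and continuously differentiable;*

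*(ii) $D$ is continuous, bounded from above and positive, and $-D$ is monotone.*

*Then there are taxes $b\in\mathbb R_+^E$ with an equilibrium $(\hat f,\hat u)$ in which $\hat f$ is a minimum-latency flow. Every equilibrium $(\bar f,\bar u)$ for these taxes satisfies $\bar u=\hat u$ and $\bar f_e=\hat f_e$ for all $e\in E$. In particular, $\bar f$ minimizes the social cost among all flows that route the demands $D(\bar u)$.*

A constant positive $D$ satisfies (ii), so we also obtain the result for fixed demands.

**Corollary 1** [12, 9, 5] *If (i) holds and the demands are positive constants, there are nonnegative edge taxes under which every equilibrium flow is a minimum-latency flow.*

### 3.1 Proof of Theorem 1

We first state two lemmata. Lemma 1 reduces our task to finding a single minimum-latency equilibrium, and Lemma 2 supplies a compact set of taxes in which to look. Theorem 2 then finds the equilibrium. The lemmata are proved in Section 3.2.

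**Lemma 1** (cf. Theorem 6.2 in [1]) *Under (i) and (ii), any two equilibria $(f,u)$ and $(g,v)$ for the same taxes satisfy $u=v$ and $f_e=g_e$ for all $e\in E$.*

Let $m_e(x)$ be the derivative of the increasing function $xl_e(x)$. It is continuous and nonnegative. The *marginal cost* of a path $P$ is
$$m_P(f)=\sum_{e\in P}m_e(f_e)=\frac{\partial C}{\partial f_P}(f).$$
Since $D$ is continuous and positive, it is nonnegative on all of $\mathbb R_+^k$. Let $M$ be an upper bound for all the $D_i$, and set $F=[0,M]^{\mathcal P}$. As $F$ is compact, we can fix $L>0$ such that
$$a(i)L>l_Q(f)\qquad\text{for all } i,\ Q\in\mathcal P_i,\ f\in F. \tag{2}$$

**Definition 2** *A tax vector $b$* respects *a flow $f$ if, for all $P,Q\in\mathcal P$,*
$$m_P(f)>m_Q(f)\ \Rightarrow\ b_P\ge b_Q+L. \tag{3}$$

A tie in marginal cost imposes no condition. This leaves the taxes free to divide the different classes among tied paths.

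**Lemma 2** *Under (i), there is a constant $K$ such that every $f\in F$ is respected by some $b\in[0,K]^E$.*

**Theorem 2** *If (i) holds and $D$ is continuous with values in $[0,M]^k$, then some $b\in\mathbb R_+^E$ has an equilibrium $(f,u)$ in which $f$ is a minimum-latency flow.*

**Proof:** Let $X=F\times[0,K]^E$, and define on $X$ the continuous nonnegative functions $u_i(f,b)=\min_{P\in\mathcal P_i}T_P(f,b)$. Let $\Phi(f,b)$ consist of all $(g,c)\in X$ such that

(a) $d(g)=D(u(f,b))$;

(b) $g_P=0$ whenever $P\in\mathcal P_i$ and $T_P(f,b)>u_i(f,b)$;

(c) $c_P\ge c_Q+L$ whenever $m_P(f)>m_Q(f)$.

The set $\Phi(f,b)$ is nonempty: obtain $g$ by sending each demand $D_i(u(f,b))\in[0,M]$ along one cheapest path of class $i$, and take $c$ from Lemma 2. It is convex, because for fixed $(f,b)$ the conditions are linear in $(g,c)$.

To see that the graph is closed, let $(g^n,c^n)\in\Phi(f^n,b^n)$, with $(f^n,b^n)\to(f,b)$ and $(g^n,c^n)\to(g,c)$. Condition (a) passes to the limit by continuity. If one of the strict inequalities in (b) or (c) holds at $(f,b)$, it holds at $(f^n,b^n)$ for all large $n$. The corresponding constraint, $g^n_P=0$ or $c^n_P\ge c^n_Q+L$, then holds for all large $n$, and hence in the limit.

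By Proposition 1 there is a point $(f,b)\in\Phi(f,b)$. By (a) and (b), the pair $(f,u(f,b))$ is an equilibrium for $b$. If $P,Q\in\mathcal P_i$ and $m_P(f)>m_Q(f)$, then (c) and (2) give
$$T_P(f,b)-T_Q(f,b)\ \ge\ a(i)L-l_Q(f)\ >\ 0,$$
so $f_P=0$ by (b). Thus class $i$ uses only paths of marginal cost $\mu_i=\min_{P\in\mathcal P_i}m_P(f)$. For any flow $g$ with $d(g)=d(f)$, the convexity of $C$ now yields
$$C(g)-C(f)\ \ge\ \sum_{P\in\mathcal P}m_P(f)(g_P-f_P)\ \ge\ \sum_{i=1}^k\mu_i\bigl(d_i(g)-d_i(f)\bigr)\ =\ 0.\qquad\square$$

To deduce Theorem 1, take $b$ and $(\hat f,\hat u)$ from Theorem 2. By Lemma 1, every equilibrium $(\bar f,\bar u)$ for $b$ has $\bar u=\hat u$ and the same edge flows as $\hat f$. It therefore has the same demands and the same social cost as $\hat f$, so $\bar f$ is a minimum-latency flow. $\square$

### 3.2 Proofs of Lemmata 1 and 2

**Proof of Lemma 1** Let $b$ be the tax vector. Conditions (1) for the two equilibria give
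$$\sum_PT_P(f,b)(f_P-g_P)\le u^T(D(u)-D(v)),\qquad \sum_PT_P(g,b)(g_P-f_P)\le v^T(D(v)-D(u)).$$
When we add these inequalities the taxes cancel, leaving
$$\sum_{e\in E}\bigl(l_e(f_e)-l_e(g_e)\bigr)(f_e-g_e)\ \le\ (u-v)^T(D(u)-D(v))\ \le\ 0.$$
Since every $l_e$ is strictly increasing, $f_e=g_e$ for all $e$.

Next we check that $u>0$. Suppose that $Z=\{i:u_i=0\}$ is nonempty. A path that carries flow has positive latency, so (1) forces $D_i(u)=0$ for $i\in Z$. Let $w>0$ be obtained from $u$ by replacing its zero coordinates with $1$. Then
$$(w-u)^T(D(w)-D(u))=\sum_{i\in Z}D_i(w)>0,$$
contrary to the monotonicity of $-D$.

Hence $u>0$ and $D(u)>0$. Every class therefore uses some path, and $u_i=\min_{P\in\mathcal P_i}T_P(f,b)$. In the same way, $v_i=\min_{P\in\mathcal P_i}T_P(g,b)$. The edge flows of $f$ and $g$ agree, so $u=v$. $\square$

**Proof of Lemma 2** Each flow $f$ is respected by the nonnegative taxes $b_e=t\,m_e(f_e)$ once $t>0$ is large enough, since then $b_P-b_Q=t\,(m_P(f)-m_Q(f))$. Condition (3) depends on $f$ only through the set $\{(P,Q):m_P(f)>m_Q(f)\}$, and $\mathcal P\times\mathcal P$ has finitely many subsets. Choose one such tax vector for each subset that occurs, and let $K$ be the largest entry of the chosen vectors. $\square$
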